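# A 2-Approximation for Dynamic b-Matching in Constant Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic $b$-matching problem, each node $v$ has a fixed capacity $b_v$. As edges are inserted into and deleted from an initially empty graph, we must maintain a large set of edges that respects the capacities. Bhattacharya, Gupta and Mohan [ESA 2017] obtained a $(2+\epsilon)$-approximation in $O(1/\epsilon^4)$ expected amortised update time against an oblivious adversary.

We remove $\epsilon$ from both bounds. In the same model, and for arbitrary capacities, we maintain a $b$-matching that is always 2-approximate, in $O(1)$ expected amortised update time. We also give a second algorithm that needs no amortisation: every individual update takes $O(1)$ expected time, and the ratio 2 holds in expectation. For unit capacities, this second algorithm maintains a maximal matching.

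## 1 Introduction

A dynamic graph algorithm keeps a solution up to date while the edges of its input change, and its efficiency is measured by the time spent per change. Matching is among the best studied problems in this setting. Following Onak and Rubinfeld [11], Baswana, Gupta and Sen [2] maintained a maximal matching, and hence a 2-approximate maximum matching, in $O(\log n)$ expected amortised time. Solomon [12] reduced this to $O(1)$. The known bounds are larger if the expectation must be small for each individual update. Bernstein, Forster and Henzinger [4] obtained $O(\log^3 n)$. Behnezhad et al. [3] maintained the random greedy maximal matching in $O(\log^2\Delta\log^2 n)$ time, where $\Delta$ is the maximum degree.

We study the capacitated problem. The input is a simple graph $G=(V,E)$ on $n$ fixed nodes, initially without edges, with fixed positive integer capacities $b_v$. A *$b$-matching* is a set $\mathcal M\subseteq E$ in which each node $v$ has degree at most $b_v$. Bhattacharya, Henzinger and Italiano [6] gave an $O(1)$-approximation with $O(\log^3 n)$ amortised update time. Bhattacharya, Gupta and Mohan [5] gave a $(2+\epsilon)$-approximation with $O(1/\epsilon^4)$ expected amortised update time. To our knowledge, this is still the best bound that is independent of the capacities.

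The ratio 2 itself has so far come at a higher price. The dynamic $b$-Suitor algorithm [8] achieves it, even with weights, but has no constant bound on its update time. Alternatively, one can replace each edge $(u,v)$ by $b_ub_v$ hyperedges of size three and use the hypergraph matching algorithm of Assadi and Solomon [1]. This takes $O(b_{\max}^2)$ amortised time, where $b_{\max}=\max_v b_v$.

**Our results.** As in [5], the adversary is oblivious: the update sequence is fixed in advance.

| | Ratio | Ratio holds | Expected update time |
|---|---|---|---|
| [5] | $2+\epsilon$ | always | $O(1/\epsilon^4)$, amortised |
| Theorems 4 and 5 | $2$ | always | $O(1)$, amortised |
| Theorem 13 | $2$ | in expectation | $O(1)$, for each update |

The hidden constants are absolute. The first result extends Solomon's ratio and update time to all capacities. The second improves the bounds of [3, 4] even for ordinary maximal matching.

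For general capacities, our $b$-matchings need not be maximal. The first algorithm can also guarantee that each unmatched edge has an endpoint filled to a $1-\epsilon$ fraction of its capacity. This is the guarantee of [5], and we obtain it in $O(1/\epsilon)$ amortised time. In particular, we can maintain a maximal $b$-matching in $O(b_{\max})$ amortised time. We leave open whether this is possible in constant time.

**Our technique.** In [5], a node waits until it has lost $\epsilon b_v$ matched edges before it scans its neighbourhood. The wait pays for the scan, but it also causes the loss in the ratio. We observe that a condition weaker than maximality already gives ratio 2:

> Every unmatched edge has one full endpoint, or two half-full endpoints.

A node therefore needs to be exactly full only while it has a lightly loaded neighbour across an unmatched edge.

We give each node two levels. Its *height* changes slowly and certifies that the node is half full. Its *pool level* determines a set of edges from which it replaces lost matched edges at once. Each replacement is drawn from its own block of the pool, so a deletion is charged by at most one replacement per endpoint.

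The random choice of lower-level mates and the analysis by epochs come from [2, 12]. Disjoint sample sets also appear in [7]. From [5] we take the rule of fixing the highest violating node first, and the geometric summation over successive rises of a node. The pools and their analysis are new. Sections 2 and 3 give the details.

The second algorithm, in Section 4, splits each node into unit slots, a device going back to Tutte [13]. Each edge makes four greedy attempts on random slots. As in [3], we store edges according to the time at which the greedy process blocks them. We bound the cost of an update by a change of variables that moves the ranks on an alternating path earlier. Altering ranks along a path is an idea used in [3, 14], and [9] gives a related bound on the number of changes to a greedy solution. Our version also controls the degrees along the path, without a logarithmic loss.

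**Model.** We use a word RAM with $\Theta(\log n)$-bit words and dictionaries with constant expected time per operation. We allow $O(n\log n)$ initialisation time. Without loss of generality, $b_v\le n$.

## 2 A Dynamic Algorithm with Approximation Ratio 2

Fix $\epsilon\in(0,1/2]$. The choice $\epsilon=1/2$ gives the main result. Set $\alpha=20$ and $K=64\alpha^3/\epsilon$.

Let $\mathcal M_v$ be the set of matched edges at $v$. The node $v$ is *full* if $|\mathcal M_v|=b_v$. When an edge $e$ enters $\mathcal M$, it receives an integer *level* $\ell(e)\ge0$, which it keeps until it leaves. For $j\ge-1$, define
$$r_j(v)=b_v-|\{e\in\mathcal M_v:\ell(e)>j\}|,\qquad \mathrm{Base}(v)=\min\{j\ge-1:r_j(v)>0\}.$$
Thus $r_j(v)$ is nondecreasing in $j$. If $v$ is full, $\mathrm{Base}(v)$ is the lowest level in $\mathcal M_v$. Otherwise it is $-1$.

Each node has an integer *height* $h(v)\ge-1$ and an integer *pool level* $p(v)\ge0$, initially $-1$ and $0$. Every assignment made by the algorithm preserves
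$$p(v)\le\max\{h(v),0\}.\tag{1}$$
The *pool* $P_v$ is the set of unmatched edges $(v,u)$ with $h(u)<p(v)$. The *label* of an unmatched edge $(u,v)$ is
$$\max\{p(u),\ p(v),\ \min\{h(u),h(v)\}\}.$$
We write $E_v^{\le j}$ for the set of unmatched edges at $v$ with label at most $j$. By (1), every edge of $P_v$ has label $p(v)$.

After each update, we restore the following invariants at every node $v$.

**Invariant 1.** $\mathrm{Base}(v)\le h(v)$ and $\mathrm{Base}(v)\le p(v)+1$.

**Invariant 2.** If $h(v)\ge0$, then $r_{h(v)-1}(v)\le\epsilon b_v$.

**Invariant 3.** Either $v$ is full or $P_v=\emptyset$.

**Theorem 4.** *Under Invariants 2 and 3, every unmatched edge has a full endpoint, or has $|\mathcal M_x|\ge(1-\epsilon)b_x$ at both of its endpoints $x$. Consequently, $\mathcal M$ is a 2-approximate maximum $b$-matching.*

*Proof.* Let $(u,v)$ be unmatched. If one endpoint, say $u$, has height $-1$, then the edge lies in $P_v$, so $v$ is full. Otherwise Invariant 2 applies at both endpoints.

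Let $\mathcal M^*$ be a maximum $b$-matching. Each node $v$ pays $1/2$ to every incident edge of $\mathcal M^*\cap\mathcal M$. To every incident edge of $\mathcal M^*\setminus\mathcal M$, it pays

- $1$, if $v$ is full;
- $1/2$, if $b_v/2\le|\mathcal M_v|<b_v$;
- $0$, otherwise.

In these three cases, $v$ pays at most $b_v$, $b_v/2$ and $|\mathcal M_v|/2$ in total, respectively. So it never pays more than $|\mathcal M_v|$. Every edge of $\mathcal M^*$ receives at least $1$. Hence $|\mathcal M^*|\le\sum_v|\mathcal M_v|=2|\mathcal M|$. ∎

**Theorem 5.** *There is a randomised algorithm that restores Invariants 1, 2 and 3 after every update. On any fixed sequence of $T$ updates to an initially empty graph, its expected total update time is $O(T/\epsilon)$. For every $\delta\in(0,1)$, the total is $O((T+n\log(1/\delta))/\epsilon)$ with probability at least $1-\delta$.*

### 2.1 Processing an update

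An inserted edge starts out unmatched. A deleted edge is removed from $\mathcal M$ and from all lists, and counts as a new edge if it is inserted again. After either operation, we run the loop in Figure 1.

```
Repeat:
 1. If some v has p(v)+1 < Base(v) ≤ h(v), call RAISE(v).
 2. Else if some v has Base(v) > h(v), take such a v with
    the largest Base(v), and call RESET(v).
 3. Else if some v violates Invariant 2, call RESET(v).
 4. Else if some v violates Invariant 3, call REFILL(v).
 5. Else stop.
```
**Figure 1.** Restoring the invariants.

Edges enter $\mathcal M$ only through the operation PICK$(v,S,j)$, where $S$ is a set of at least $\alpha^j$ unmatched edges at $v$. It chooses an edge of $S$ uniformly at random. Each endpoint of this edge that is already full *evicts* one of its lowest-level matched edges. The chosen edge is then matched at level $j$. Since $\alpha^j\le|S|<n$, all levels are $O(\log n)$.

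#### 2.1.1 The subroutine REFILL(v)

Let $j=p(v)$. Some edges of $P_v$ may be *reserved* by $v$, as described next.

*Case 1: $P_v$ contains at least $\alpha^j$ edges not reserved by $v$.* Let $S$ consist of any $\alpha^j$ of them, and call PICK$(v,S,j)$. For as long as the chosen edge stays matched, it is a *top-up edge* of $v$, and $v$ reserves its *block* $S$. A reservation matters only when $v$ forms another block. Reserved edges are otherwise treated like all other edges.

*Case 2: otherwise.* A block of level $0$ consists of its matched edge alone, so here $j\ge1$ (see Lemma 6(a)). The node *discards*, that is, unmatches, all its top-up edges of positive level. It then sets $p(v)\gets0$ and refiles the edges of its old pool. We say that $v$ *reopens*.

To *refile* an edge means to recompute its label and its membership in the pools of its endpoints.

#### 2.1.2 The subroutine RAISE(v)

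Let $s=|P_v|$, and compute
$$j=\max\{i\le h(v):K\alpha^i r_i(v)\le s\}.\tag{2}$$
Set $p(v)\gets j$, and refile the edges at $v$ whose old label is less than $j$.

The value $i=\mathrm{Base}(v)-1$ qualifies in (2), because $r_i(v)=0$. So the pool level strictly increases, and afterwards $\mathrm{Base}(v)\le p(v)+1$.

#### 2.1.3 The subroutine RESET(v)

```
 1. j ← max{h(v), Base(v)}.
 2. Discard all top-up edges of v of positive level.
 3. Let k be the first of j, j+2, j+4, ... with
    |E_v^{≤k}| < 2 b_v α^(k+2).
 4. If k > j:
       S ← a copy of E_v^{≤k-2}.
       While r_{k-1}(v) > 0:
          call PICK(v,S,k), and remove the chosen edge from S.
 5. h(v) ← Base(v), and p(v) ← max{Base(v)-1, 0}.
 6. Refile the edges at v whose old label is at most k.
```
**Figure 2.** RESET$(v)$.

Note that $j\ge0$. The edges chosen in Step 4 are *batch edges* of $v$. Initially $|S|\ge2b_v\alpha^k$, and at most $b_v$ edges are chosen. Hence every choice is made from at least $b_v\alpha^k$ edges. If Step 4 is executed, it ends with $\mathrm{Base}(v)=k$.

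#### 2.1.4 Properties of the subroutines

**Lemma 6.** *(a) Between subroutine calls, every top-up edge of $v$ has level $p(v)$.*

*(b) In RESET$(v)$, the value $k$ is the larger of the old and new heights of $v$. A call from Line 2 of Figure 1 increases the height.*

*(c) Each subroutine refiles all edges affected by its assignments to $h(v)$ and $p(v)$. RAISE$(v)$ refiles exactly the new pool. RESET$(v)$ refiles fewer than $2b_v\alpha^{k+2}$ edges.*

*Proof.* (a) A top-up edge is created at level $p(v)$. When RAISE$(v)$ is called, $\mathrm{Base}(v)>p(v)$, so $v$ has no top-up edges. After a reopening or a reset, only top-up edges of level $0$ can remain. If one does, the new pool level is $0$.

(b) In a call from Line 2, part (a) and (1) show that nothing is discarded. The new height is therefore $k\ge\mathrm{Base}(v)>h(v)$. In a call from Line 3, $j$ is the old height. Either $k=j$ and the new height is at most $j$, or $k>j$ is the new height.

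(c) In a raise or a reopening, let $j$ be the larger of the old and new pool levels, so that $1\le j\le h(v)$. Consider an unmatched edge $(v,u)$. If $h(u)\ge j$, its label is at least $j$ and does not change, and the edge lies in neither the old nor the new pool of $v$. If $h(u)<j$, the edge lies in the larger of these two pools. In that case $p(u)<j$ by (1), so its label before a raise is less than $j$. Membership in $P_u$ does not depend on $p(v)$.

In a reset, the old and new values of $h(v)$ and $p(v)$ are all at most $k$. An edge $(v,u)$ with label above $k$ therefore has $h(u)\ge p(u)>k$. Both before and after Step 5, it has label $p(u)$ and lies in $P_u$ but not in $P_v$. Finally, Step 4 does not increase $|E_v^{\le k}|$, since each pick removes one edge from this set and evicts at most one edge at $v$. ∎

**Lemma 7.** *A pick at level $i$ evicts only edges of level less than $i$.*

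*Proof.* In REFILL$(v)$, the node $v$ is not full. Since Line 2 does not apply, every edge $(v,u)\in P_v$ has $\mathrm{Base}(u)\le h(u)<p(v)$.

In RESET$(v)$, we have $\mathrm{Base}(v)<k$ as long as $r_{k-1}(v)>0$. Let $(v,u)\in S$, so that $p(u)\le k-2$, and consider the start of the call. If $\mathrm{Base}(u)\le h(u)$, then $\mathrm{Base}(u)\le p(u)+1<k$, because Line 1 does not apply. Otherwise the call comes from Line 2, and $\mathrm{Base}(u)\le\mathrm{Base}(v)<k$. During the call, $\mathrm{Base}(u)$ cannot increase before $(v,u)$ itself is picked. ∎

**Data structures.** Each node stores its matched edges by level and its unmatched edges by label. It also stores its top-up edges with their blocks, and the reserved and unreserved parts of its pool. All these are doubly linked lists with size counters. We maintain $\mathrm{Base}(v)$, and $r_{h(v)-1}(v)$ when $h(v)\ge0$.

The nodes eligible for each line of Figure 1 are kept in lists. Those for Line 2 are bucketed by their Base value, with a pointer to the highest nonempty bucket. A Base value increases only through a pick whose level is at least the new value. A pick at level $j$ is therefore responsible for $O(j+1)$ work on Base values and on this pointer.

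Creating and later releasing a block of level $j$ takes $O(\alpha^j)$ time. Altogether, a pick at level $j$ accounts for $O(\alpha^j)$ time, including the eventual removal of its edge.

## 3 Analysis of the Amortised Update Time

Fix a sequence of $T$ updates. By at most doubling $T$, we may assume that it ends with the empty graph.

**Epochs.** Each pick starts an *epoch*, which lasts until the chosen edge leaves $\mathcal M$. If the pick is at level $j$, the epoch and its edge have *credit* $\alpha^j$. The epoch is *natural* if it ends by a deletion, *induced* if it ends by an eviction, and *forced* if it ends by a discard. Let $C$ denote the total credit of all epochs started so far.

**Overview of the analysis.** Theorem 5 follows from the next two lemmas. The first holds for every outcome of the random choices.

**Lemma 8.** *At any moment between subroutine calls, the time spent so far is $O(T+C/\epsilon)$. The induced and forced epochs have total credit at most $T+C/4$.*

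**Lemma 9.** *The algorithm terminates. The final value of $C$ satisfies $\mathbb E[C]\le36T$. With probability at least $1-\delta$, it satisfies $C\le108T+12n\ln(1/\delta)$.*

### 3.1 Charging the work to epochs: proof of Lemma 8

Every epoch has two endpoints. Summed over all nodes, the credit of the matched edges gained is therefore $2C$, and the credit of those lost is at most $2C$.

Let $R$ be the sum of $2b_v\alpha^{k+2}$ over all resets. These calls take $O(R)$ time and refile at most $R$ edges.

**Claim 10.** $R\le16\alpha^2C/\epsilon$.

*Proof.* The assignments to $h(v)$ divide time into *phases* of $v$. Give a phase of height $h\ge0$ the weight $b_v\alpha^h$, and a phase of height $-1$ the weight $0$. Let $W$ be the total weight over all nodes. By Lemma 6(b), each reset can be charged to one of its two adjacent phases, which gives $R\le4\alpha^2W$.

A phase ended by Line 2 is followed by a higher phase. Summing geometric series, $W$ is at most $\alpha/(\alpha-1)$ times the weight of the phases that are ended by Line 3 or are unfinished.

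A phase of height $h\ge0$ starts with $b_v$ matched edges at $v$, all of level at least $h$. If Line 3 ends it, then $v$ has lost more than $\epsilon b_v$ edges of level at least $h$ during the phase. Such phases have total weight at most $2C/\epsilon$. Each node has just one unfinished phase, and its weight is at most the credit of $\mathcal M_v$ at its start. These phases contribute at most $2C\le C/\epsilon$. Hence $W\le4C/\epsilon$. ∎

The assignments to $p(v)$ divide time into *periods* of $v$. The height of $v$ is constant within a period. If a period $\pi$ is started by a raise, let $s_\pi$ be the value of $s$ in (2). Otherwise let $s_\pi=0$. At the start of any period with pool level $p\ge1$, we have
$$K\alpha^p r_p(v)\le s_\pi.\tag{3}$$
Indeed, after a raise this is (2), and after a reset $r_p(v)=0$.

For accounting purposes, imagine that a reset or reopening of $v$ empties $P_v$ when it assigns $p(v)$, and then inserts the edges of the new pool. Let $Y$ be the total number of times an edge leaves a pool. Then edges enter pools at most $Y+2T$ times.

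Call a period *terminal* if its pool level $p$ is positive and it ends with a reset or a reopening. For such a period, let $x_\pi=\alpha^pr_p(v)$, evaluated at the start of the call that ends it. Let $X$ be the sum of all the $x_\pi$.

**Claim 11.** *The forced epochs have total credit at most $X$, and the reopenings take $O(X)$ time. Moreover, $X\le T+3C/\alpha$ and $Y=O(T+C/\epsilon)$.*

*Proof.* Suppose that $v$ has $m$ top-up edges when the call ending a terminal period starts. They all have level $p$, so their credit is $m\alpha^p\le x_\pi$. No other call discards anything.

If the call is a reopening, then $v$ is not full, so $m+1\le r_p(v)$. After the discard, the pool consists of edges from the $m$ blocks and fewer than $\alpha^p$ other edges. Its size is thus less than $x_\pi$. This proves the first sentence of the claim.

An edge leaves a pool only when it is deleted, matched, refiled by a reset, or removed by a reopening. Therefore
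$$Y\le2T+2C+2R+X.\tag{4}$$

During a period, $r_p(v)$ increases only when $v$ loses an edge of credit at least $\alpha^{p+1}$. By (3),
$$x_\pi\le\frac{s_\pi}{K}+\frac{\text{credit lost by $v$ during }\pi}{\alpha}.$$
Each of the $s_\pi$ edges that a terminal period inherits leaves the pool by the end of that period. Summing over terminal periods gives $X\le Y/K+2C/\alpha$.

Claim 10 gives $2R/K\le C/(2\alpha)$. Substituting (4), we obtain
$$\left(1-\frac1K\right)X\le\frac{2T}{K}+\left(\frac{5}{2\alpha}+\frac2K\right)C.$$
As $K\ge128\alpha^3$, this yields $X\le T+3C/\alpha$. The bound on $Y$ now follows from (4). ∎

**Claim 12.** *The raises take $O(T+C/\epsilon)$ time in total.*

*Proof.* Consider a raise that starts a period $\pi$ with pool level $j$. Since $\alpha^ir_i(v)$ is nondecreasing in $i$, we find $j$ by scanning the levels upwards. The raise therefore takes $O(1+j+s_\pi)$ time, plus constant time per edge entering the pool.

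Let $\beta=\mathrm{Base}(v)$ at the time of the call. The preceding period began with $\mathrm{Base}(v)\le p(v)+1<\beta$. So during that period $v$ gained an edge of credit at least $\alpha^\beta$. If $j=\beta-1$, this credit pays for the term $1+j$. Otherwise $r_j(v)\ge1$, and (2) gives $1+j\le s_\pi$.

It remains to bound $\sum s_\pi$. Let $\pi'$ be the period preceding $\pi$, and let $p$ be its pool level. Then $s_\pi$ is at most $s_{\pi'}$ plus the number of entries into $P_v$ during $\pi'$, counting those at its start. The entries contribute at most $Y+2T$ in total.

If $s_{\pi'}>0$, then $\pi'$ both starts and ends with a raise. At its end, $p+2\le\mathrm{Base}(v)\le h(v)$. The level $p+1$ was therefore within the range of (2) at the start of $\pi'$, and was rejected. At that time,
$$s_{\pi'}<K\alpha^{p+1}r_{p+1}(v).$$
By the end of $\pi'$, the value $r_{p+1}(v)$ has fallen to zero. Hence $s_{\pi'}$ is at most $K$ times the credit gained by $v$ during $\pi'$. We conclude that $\sum s_\pi\le Y+2T+2KC$. ∎

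All work not covered by Claims 10–12 takes $O(T+C)$ time. By Lemma 7, the induced epochs have total credit at most $2C/\alpha$. Adding the forced epochs gives at most $T+5C/\alpha=T+C/4$. This proves Lemma 8.

### 3.2 Charging the epochs to deletions: proof of Lemma 9

Each inserted edge has at most one epoch that is natural or still running, and every credit is at most $n$. Lemma 8 thus gives $C\le T+C/4+nT$ between any two calls. So $C$ is bounded deterministically, and by Lemma 8 so is the running time. In particular, the algorithm terminates.

Consider an epoch $\gamma$ of credit $c_\gamma$, started by PICK$(v,S,j)$. Give it the weight $w_\gamma=1$ if its edge is a top-up edge, and $w_\gamma=1/b_v$ if it is a batch edge. In both cases $c_\gamma\le w_\gamma|S|$.

Order $S$ by deletion time, and let $d_\gamma$ be the position of the chosen edge. Call $\gamma$ *long* if $d_\gamma\ge|S|/2$. The update sequence is fixed. Hence, given everything before the pick, $\gamma$ is long with probability at least $1/2$. The total credit $C_{\rm long}$ of the long epochs therefore satisfies $\mathbb E[C_{\rm long}]\ge\mathbb E[C]/2$.

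If $\gamma$ is natural, then $d_\gamma$ edges of $S$ are deleted during $\gamma$. Charge $w_\gamma$ to each of these deletions. At any moment, the blocks of a node $v$ are disjoint, and $v$ has at most $b_v$ batch edges. So a deletion is charged at most $2$ through each endpoint. Consequently,
$$\sum_{\gamma\text{ natural and long}}c_\gamma\le2\sum_{\gamma\text{ natural}}w_\gamma d_\gamma\le8T.$$
Together with Lemma 8, this gives
$$C_{\rm long}\le9T+C/4.\tag{5}$$
Taking expectations yields $\mathbb E[C]\le36T$.

For the tail bound, consider $Z=\exp((C/3-C_{\rm long})/n)$ after each pick. A pick of credit $xn$, where $x\le1$, multiplies $Z$ in conditional expectation by at most
$$\tfrac12\left(e^{x/3}+e^{-2x/3}\right)=e^{-x/6}\cosh(x/2)\le e^{-x/6+x^2/8}\le1.$$
By Markov's inequality, $C_{\rm long}\ge C/3-n\ln(1/\delta)$ with probability at least $1-\delta$. Combining this with (5) proves Lemma 9, and hence Theorem 5. ∎

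## 4 Constant Expected Time for Every Update

This section is independent of Sections 2 and 3.

**Theorem 13.** *There is a randomised algorithm that maintains a $b$-matching $\mathcal M$ with the following guarantees, for any fixed sequence of updates to an initially empty graph. Each update takes $O(1)$ expected time. After each update, $\mathbb E|\mathcal M|$ is at least half the size of a maximum $b$-matching. If all capacities are $1$, then $\mathcal M$ is the greedy maximal matching for a uniformly random order of the edges.*

We use an auxiliary problem. An *instance* consists of *slots* and *items*. Each item has $k\le4$ *copies*, and each copy is either void or an edge between two distinct slots. At most four copies join any given pair of slots.

Each item independently chooses one of its $k$ copies uniformly as *active*, and draws a uniform *rank* in $(0,1)$. The *greedy matching* scans the nonvoid active copies by increasing rank, and takes a copy if both its slots are still available. We think of ranks as times. A nonvoid copy is *open* if its item and both its slots are unmatched at the end.

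We treat ranks as real numbers. It suffices to draw $\Theta(\log n)$ bits of each, and further bits only in the polynomially unlikely event that they are needed.

**Lemma 14.** *Under a fixed sequence of item insertions and deletions, the greedy matching and the set of open copies can be maintained in $O(1)$ expected time per operation. A reinserted item may reuse its earlier random choices.*

### 4.1 Four greedy passes: proof of Theorem 13

Give each node $v$ a set of $b_v$ slots. An inserted edge $(u,v)$ draws four independent copies, each joining a uniform slot of $u$ to a uniform slot of $v$. It also draws a uniform order of these copies, and four independent ranks.

We make four passes. In pass $i$, the edges are scanned by their $i$-th ranks. An edge takes its $i$-th copy if the edge is still unmatched and both slots of that copy are available. The matched edges form a $b$-matching $\mathcal M$. For unit capacities, the first pass produces the random greedy maximal matching, and the other passes add nothing.

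**Update time.** Pass $i$ is an instance with $k=5-i$. The copies of an item are those not tried in earlier passes. For $i>1$, a copy is void unless it is open in pass $i-1$, and items with only void copies are omitted. A change to the open copies of one pass causes $O(1)$ item operations in the next.

Condition on all slot pairs and on the choices used by earlier passes. Then the operations received by pass $i$ are fixed, while its active copies and ranks are still uniform and independent. By Lemma 14 and induction over the four passes, each update takes $O(1)$ expected time.

**Approximation ratio.** Let $y_v=|\mathcal M_v|/b_v$ after the last pass. When an edge tries a copy, the slots of that copy are uniform and independent of all earlier attempts. Loads only increase during the passes. Summing over the four attempts of an edge $e=(u,v)$ gives
$$\Pr[e\in\mathcal M]\ge4\,\mathbb E\big[\mathbf 1_{e\notin\mathcal M}(1-y_u)(1-y_v)\big].\tag{6}$$

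Fix a maximum $b$-matching $\mathcal M^*$, and let $a_v$ be the degree of $v$ in $\mathcal M^*\cap\mathcal M$. Then
$$|\mathcal M_v|-\tfrac34a_v\ge y_v^2(b_v-a_v).$$
Indeed, this inequality is linear in $a_v\in[0,y_vb_v]$. At the two ends of that interval, it follows from $y_v\ge y_v^2$ and $y_v(1-y_v)\le1/4$. We also have
$$y_u^2+y_v^2-1+2(1-y_u)(1-y_v)=(y_u+y_v-1)^2\ge0.$$
Summing the first inequality over all nodes and applying the second, we get
$$2|\mathcal M|\ge|\mathcal M^*|+\tfrac12|\mathcal M^*\cap\mathcal M|-2\sum_{(u,v)\in\mathcal M^*\setminus\mathcal M}(1-y_u)(1-y_v).$$
By (6), the last two terms together have nonnegative expectation. ∎

### 4.2 Maintaining the greedy matching

For an instance $H$ and a slot $z$, let $H-z$ be the instance in which all copies at $z$ are made void. Run the greedy process on $H$ and on $H-z$ with the same random choices.

At any time, exactly one slot is available in one run and not in the other. Initially this slot is $z$. The runs disagree on a copy exactly when it joins this slot to a slot available in both runs. The latter slot then takes over the role. The two matchings therefore differ by a path
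$$z=u_0,u_1,\dots,u_N,$$
whose copies $c_1,\dots,c_N$ have ranks $t_1<\dots<t_N$. Set $t_{N+1}=1$.

**Data structures.** Each slot $w$ stores its matched copy and the rank $\tau(w)$ of that copy, with $\tau(w)=1$ if there is none. Each copy $(w,w')$ of an unmatched item is stored at both its slots, in the bucket numbered
$$\left\lceil\log_2\frac1{\min\{\tau(w),\tau(w')\}}\right\rceil.$$
The open copies are those in bucket $0$.

To *scan $w$ from time $t$* means to read its buckets $0,\dots,\lceil\log_2(1/t)\rceil$. This finds every stored copy at $w$ whose slots both have $\tau\ge t$. It reads only copies whose slots both have $\tau>t/2$.

**Updates.** Let $I$ be the instance without the updated item, and let $t_0$ be the rank of that item. If the item is unmatched when present, we only file or remove its copies.

Otherwise, let $(x,y)$ be its active copy. With the item present, the greedy matching consists of $(x,y)$ and the greedy matching of $I-x-y$. We therefore perform two *switches* between $H$ and $H-z$, for $(H,z)=(I,x)$ and $(H,z)=(I-x,y)$. A deletion performs them in reverse. A removed slot keeps the value $\tau=t_0$. In both switches $t_0<t_1$.

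A switch visits $u_0,\dots,u_N$ in order, and scans $u_i$ from time $t_i$. If $c_{i+1}$ belongs to the old matching, it is the old matched copy of $u_i$. Otherwise, the scan finds it as the active copy $(u_i,w)$ of smallest rank $t>t_i$ with $\tau(w)>t$. The path ends when the required copy does not exist. The value $\tau(u_i)$ changes between $t_i$ and $t_{i+1}$, so the same scan finds all copies that must change buckets.

### 4.3 Moving the path earlier

Fix $H$, $z$ and $g\ge1$. If $N\ge g$, let $F$ consist of the copies, other than $c_1,\dots,c_g$, that are matched in the run that matches $c_g$. The matching $F$ avoids $U=\{u_0,\dots,u_g\}$. The *trace* $\omega$ lists $c_1,\dots,c_g$ and $F$, together with their ranks.

Define $\sigma(u_i)=t_{i+1}$ for $i<g$, and $\sigma(u_g)=t_g$. For $w\notin U$, let $\sigma(w)$ be the rank of the copy of $F$ at $w$, or $1$ if there is none. For a copy $c=(w,w')$, put
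$$\theta_\omega(c)=\min\{\sigma(w),\sigma(w')\},$$
and put $\theta_\omega(c)=0$ if $c$ is void. An item is *unlisted* if none of its copies appears in $\omega$.

**Lemma 15.** *Let $\psi:(0,1)\to(0,1)$ be strictly increasing and piecewise linear, with $\psi(t)\le t$. Obtain $\omega'$ from $\omega$ by replacing $t_i$ with $\psi(t_i)$ for $1\le i\le g$. Let $\Lambda$ be the sum of $\theta_\omega(c)-\theta_{\omega'}(c)$ over all copies of unlisted items. Then*
$$\mathbb E\Big[\mathbf 1_{N\ge g}\;e^{\Lambda/k}\prod_{i=1}^g\psi'(t_i)\Big]\le1.$$

*Proof.* Consider any candidate trace: a simple path of $g$ copies from $z$ with increasing ranks, and a ranked matching $F$ avoiding that path, all from distinct items. We claim that, ignoring ties, it occurs exactly when

1. its listed copies are active and have the listed ranks, and
2. the active copy $c$ of each unlisted item has rank greater than $\theta_\omega(c)$.

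Suppose that the trace occurs but an unlisted active copy $c$ has rank $t<\theta_\omega(c)$. If $c$ avoids $U$, then the run that matches $c_g$ takes $c$, so $c\in F$, a contradiction. If $c$ meets $U$, then $t<t_g$, and each slot of $c$ is available in at least one run. Only one slot distinguishes the runs, so some run takes $c$. But before time $t_g$, the slots of $U$ are matched only by copies of the path, again a contradiction.

Conversely, assume the two conditions and use induction on time. Up to time $t_g$, each nonvoid unlisted active copy meets a slot that is unavailable in both runs. So both runs take the copies of $F$, and they take the copies of the path alternately. After time $t_g$, the run that matched $c_g$ takes exactly the remaining copies of $F$. This proves the claim.

Thus the trace has the following density with respect to its listed ranks:
$$\rho(\omega)=k^{-(g+|F|)}\prod_{e\text{ unlisted}}\Big(1-\frac1k\sum_{c\text{ a copy of }e}\theta_\omega(c)\Big).$$
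Summed and integrated over all candidate traces, $\rho$ has mass $\Pr[N\ge g]\le1$.

For $0\le d\le a\le1$, we have $1-a+d\ge(1-a)e^d$, because
$$(1-a+d)e^{-d}\ge(1-a+d)(1-d)\ge1-a.$$
Applying this to each factor gives $\rho(\omega')\ge e^{\Lambda/k}\rho(\omega)$. The map $\omega\mapsto\omega'$ is an injection on candidate traces, with Jacobian $\prod_i\psi'(t_i)$. A change of variables finishes the proof. ∎

Let $D_g$ be the number of copies $c$ at $u_g$ that belong to unlisted items and have $\theta_\omega(c)>t_g/2$.

**Lemma 16.** $\mathbb E[\mathbf 1_{N\ge g}(t_gD_g)^2]=O(g^2)$.

*Proof.* Take $\psi(t)=t/4$. Each copy counted by $D_g$ contributes at least $t_g/4$ to $\Lambda$. Lemma 15 gives
$$\mathbb E\big[\mathbf 1_{N\ge g}\,e^{t_gD_g/16}\big]\le4^g.$$
So for every $s\ge0$, the event that $N\ge g$ and $t_gD_g\ge16(g\ln4+s)$ has probability at most $e^{-s}$. ∎

**Lemma 17.** *There is an absolute constant $\kappa<1$ such that $\mathbb E[\mathbf 1_{N\ge g}\,t_1/t_g]=O(\kappa^g)$.*

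*Proof.* Condition on the active copies and ignore all the others, so that $k=1$. Set
$$\beta=2^{-9},\qquad A=1+4\ln(1/\beta),\qquad\eta=\beta^2/A,\qquad m=(g-1)/3.$$
For $1\le i<g$, let $d_i$ count the copies from $u_i$ to slots that are available in both runs just after time $t_i$. These copies have ranks above $t_i$, and $c_{i+1}$ is one of them.

Call $i$ *quick* if $t_{i+1}<(1+\eta)t_i$. A quick index is

- *late* if $t_{i+1}>1-\beta$;
- *dense* if it is not late and $t_id_i>A$;
- *lucky* otherwise.

Reveal the ranks in increasing order. At time $t_i$, the unrevealed ranks are independent and uniform in $(t_i,1)$. The index $i$ can be lucky only if $t_i\le1-\beta$ and $t_id_i\le A$. In that case, its conditional probability of being lucky is at most $d_i\eta t_i/(1-t_i)\le\beta$. By a union bound over sets of indices, at least $m$ indices are lucky with probability at most $2^g\beta^m$.

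Next, let $\psi(t)=t/4$ for $t\le1-\beta$, and let $\psi$ continue linearly to the point $(1,1)$. The second piece has slope at least $1/(4\beta)$. Hence
$$\prod_i\psi'(t_i)\ge4^{-g}\beta^{-\#\text{late}}.$$

If $i$ is dense, then $d_i-1$ of the copies counted by $d_i$ belong to unlisted items. Each of them has $\theta_\omega(c)>t_i$ and $\theta_{\omega'}(c)\le t_{i+1}/4\le t_i/2$. A copy is counted for at most two indices, so
$$\Lambda\ge\sum_{i\text{ dense}}\frac{(d_i-1)t_i}{4}\ge\#\text{dense}\cdot\ln(1/\beta).$$
By Lemma 15 and Markov's inequality, the event that $N\ge g$ and at least $m$ indices are late or dense has probability at most $4^g\beta^m$.

Both probabilities are $O(2^{-g})$. Outside these two events, at least $m$ indices are not quick, and then $t_1/t_g\le(1+\eta)^{-m}$. ∎

*Proof of Lemma 14.* Fix an operation, the active copy of its item, and one of its two switches. The rank $t_0$ is independent of the random choices in $H$. This remains true when items reuse earlier choices.

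We first account for some exceptional copies. The updated item and the items on the path have $O(N+1)$ copies, and each is scanned at most twice. The scan at $u_i$ also reads $O(i+1)$ copies that lead to $x$ or to an earlier slot of the path. Call all other scanned copies *ordinary*. Their items are unmatched in both runs.

*The scan at $u_0$.* We have $\mathbb E[\log(1/t_0)]=O(1)$. For a copy $c$ at $z$, let $\mu(c)$ be the smaller $\tau$-value of its two slots in the greedy run on $H$ without the item of $c$. Then
$$\Pr[c\text{ is matched in }H]=\mathbb E[\mu(c)]/k.$$
The two runs agree before time $t_1>t_0$, and removing an unmatched item changes nothing. So $c$ can be an ordinary scanned copy only if $t_0<2\mu(c)$. At most one copy at $z$ is matched, so the expected number of ordinary copies is at most $\sum_c2\,\mathbb E[\mu(c)]\le2k$.

*The scan at $u_g$, for $g\ge1$.* An ordinary copy $(u_g,w)$ belongs to an unlisted item and has $w\notin U$. The two runs agree on $w$ up to time $t_g$, so $\sigma(w)>t_g/2$. There are therefore at most $D_g$ ordinary copies.

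The switch takes place only if $t_0<t_1$. Given the random choices in $H$, this has probability $t_1$. So the expected cost of all steps with $g\ge1$ is at most a constant times
$$\sum_{g\ge1}\mathbb E\Big[\mathbf 1_{N\ge g}\,t_1\big(g+\ln(1/t_g)+D_g\big)\Big]\le\sum_{g\ge1}\mathbb E\Big[\mathbf 1_{N\ge g}\,\frac{t_1}{t_g}\big(g+1+t_gD_g\big)\Big].$$
Since $(t_1/t_g)^2\le t_1/t_g$, the Cauchy–Schwarz inequality and Lemmas 16 and 17 bound the $g$-th term by $O(g\kappa^{g/2})$. The sum is $O(1)$. ∎

## References

1. S. Assadi and S. Solomon. Fully dynamic set cover via hypergraph maximal matching: An optimal approximation through a local approach. ESA 2021.
2. S. Baswana, M. Gupta and S. Sen. Fully dynamic maximal matching in $O(\log n)$ update time. FOCS 2011.
3. S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein and M. Sudan. Fully dynamic maximal independent set with polylogarithmic update time. FOCS 2019.
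4. A. Bernstein, S. Forster and M. Henzinger. A deamortization approach for dynamic spanner and dynamic maximal matching. SODA 2019.
5. S. Bhattacharya, M. Gupta and D. Mohan. Improved algorithm for dynamic $b$-matching. ESA 2017.
6. S. Bhattacharya, M. Henzinger and G. F. Italiano. Design of dynamic algorithms via primal-dual method. ICALP 2015.
7. G. Blelloch and A. Brady. Parallel batch-dynamic maximal matching with constant work per update. SPAA 2025.
8. F. Brandt-Tumescheit, F. Gerharz and H. Meyerhenke. A fully-dynamic approximation algorithm for maximum weight $b$-matchings in graphs. arXiv:2410.09965, 2024.
9. K. Censor-Hillel, E. Haramaty and Z. Karnin. Optimal dynamic distributed MIS. PODC 2016.
10. M. Dietzfelbinger and F. Meyer auf der Heide. A new universal class of hash functions and dynamic hashing in real time. ICALP 1990. (For the dictionaries assumed in the model.)
11. K. Onak and R. Rubinfeld. Maintaining a large matching and a small vertex cover. STOC 2010.
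12. S. Solomon. Fully dynamic maximal matching in constant update time. FOCS 2016.
13. W. T. Tutte. A short proof of the factor theorem for finite graphs. Canadian Journal of Mathematics, 1954.
14. Y. Yoshida, M. Yamamoto and H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC 2009.
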